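# When Does a Histogram Transform Ensemble Expose Its Sample?

Claude

*Autonomous unpublished manuscript*

## Abstract

A histogram transform ensemble averages $T$ histograms on randomly rotated, stretched and translated grids in $\mathbb R^d$. Each bin pools many observations, and we ask when the ensemble nevertheless reveals individual ones. For $d\ge2$ the answer is a sharp local threshold: a sample point is exposed when the bins around it hold fewer than $T/(2d)$ points on average. First, we determine the mutual information between sample and ensemble, including its leading constant. Secondly, with $k$ denoting the order of the bin occupancy, we show that the likelihood ratio for membership of a sample point is $k^{d-1+o(1)}$ on one side of the threshold and $k^{o(1)}$ on the other. Thirdly, adding noise of variance $k^a$ to the counts, with $a<1-1/d$, lowers the exponent to $d-1-da$ but does not move the threshold. Finally, without the rotations the transition disappears at these ensemble sizes.

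## 1 Introduction

Histograms serve both to estimate densities and to publish data in aggregated form. The histogram transform ensemble (HTE), proposed by López-Rubio (2014) and analysed by Hang (2019), averages histograms built on random affine images of the integer grid. Hang shows that enough of them attain almost optimal rates on $C^{1,\alpha}$, which a single histogram cannot do. Accuracy alone gives no reason to stop adding histograms.

Every added histogram, however, is another set of linear measurements of the same empirical measure. Given an i.i.d. sample $D=(X_1,\dots,X_n)$ with density $f$, we therefore ask at what ensemble size the estimator starts to reveal individual points, and which points it reveals.

Reconstruction from forests has been demonstrated experimentally (Ferry et al., 2024), and privacy bounds for geometric counting queries are known in order of magnitude (Muthukrishnan and Nikolov, 2012). Exact thresholds are known when each individual enters each query independently (El Alaoui et al., 2016; Scarlett and Cevher, 2017). An HTE has no such independence, because a few parameters determine all the bins of a grid.

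Our contributions are twofold. *(i)* We show that the ensemble exposes the sample points in the level set $\{f<\tau\}$, where $2d\tau n$ is the total number of bins per unit volume. We also identify the optimal false positive exponent, with or without noise. *(ii)* To replace independence of the queries, we prove a central limit theorem for the increments of a sum of random histograms that holds simultaneously for all bounded choices of bin heights.

Section 2 describes the model, and Section 3 states and discusses the main results. Section 4 presents the intermediate bounds. The proofs are collected in Section 5, and Section 6 concludes.

## 2 Methodology

### 2.1 Notations

We write $\mu$ for Lebesgue measure, $\mathrm P$ for the law with density $f$, $|\cdot|$ for the Euclidean norm, and $\langle\varphi\rangle_Q$ for the mean of $\varphi$ over a cube $Q$. The Fourier transform is $\hat\varphi(\omega)=\int\varphi(x) e^{-i\omega\cdot x}dx$. Positive constants $c,C$ may change from line to line.

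Entropy, differential entropy and mutual information are denoted by $\operatorname{Ent}$, $\operatorname{ent}$ and $I$. **The transforms are public: all information quantities are conditional on them and averaged over them.** For an integer-valued $Z$ we use the maximum entropy bounds
$$\operatorname{Ent}(Z)\le C+\log(1+\mathbb E|Z|),\qquad \operatorname{Ent}(Z)\le m\log(e+e/m)\ \text{ if } Z\ge0,\ \mathbb EZ=m. \tag{1}$$

### 2.2 Histogram Transform Ensembles

Let $H_t(x)=R_tS_tx+b_t$, $t\le T$, be i.i.d. and independent of $D$, with three independent components:

- $R_t$ is uniform on $SO(d)$.
- $S_t=h^{-1}\operatorname{diag}(s_t)$, where $s_t$ has a fixed law on $[c_0,1/c_0]^d$. The log-uniform law of Hang (2019) is an example.
- $b_t$ is uniform on $[0,1]^d$.

Put $\bar s=\mathbb E\prod_j s_{t,j}$. The bins are $A_{t,z}=H_t^{-1}(z+[0,1)^d)$, $z\in\mathbb Z^d$. Their diameters are less than $c_1h$ for a constant $c_1$. With $N_{t,z}=\#\{i:X_i\in A_{t,z}\}$, the estimator is
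$$f_{\mathrm D,\mathrm E}=\frac1{nT}\sum_{t,z}\det(S_t)\,N_{t,z}\mathbf 1_{A_{t,z}}.$$
Publishing this function is equivalent to publishing the counts. Indeed, almost surely no two grids share a hyperplane, so its jumps give the differences of adjacent counts, and remote bins are empty.

We allow the counts to be perturbed. The *release* is
$$Y_{t,z}=N_{t,z}+\sigma_0\xi_{t,z},$$
where the $\xi_{t,z}$ are independent of everything else and i.i.d., with a fixed bounded density of finite variance. Exact counts correspond to $\sigma_0=1$ and $\xi_{t,z}$ uniform on $(-\frac12,\frac12)$. We release the bins that meet a fixed cube containing the support of $f$.

### 2.3 Membership Tests

A *test* is a set $\hat A\subset\mathbb R^d$ determined by $Y$, the transforms and $\mathrm P$. Its *false positive rate* is $\mathbb E\,\mathrm P(\hat A)$, the probability of containing a fresh draw from $\mathrm P$. Its *power* is $\mathbb P(X_1\in\hat A)$, the expected fraction of the sample that it contains. Following Carlini et al. (2022), we are interested in small false positive rates. Optimal tests threshold the likelihood ratio
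$$\ell(x,Y)=\frac{p(Y\mid X_1=x)}{p(Y)},$$
where $p$ is the density of the release given the transforms.

## 3 Theoretical Results

### 3.1 Fundamental Assumptions

The following assumptions are in force throughout.

**Assumption A.** The dimension $d\ge2$ is fixed, and $f$ is bounded and compactly supported.

**Assumption B.** As $n\to\infty$, we have $h\to0$ and $k:=nh^d\ge n^{c}$ for some $c>0$. Moreover,
$$\frac{T\bar s}{2dk}\to\tau\in(0,\infty),\qquad \sigma_0^2\asymp k^a\quad\text{with }0\le a<1-\frac1d .$$

We write
$$\kappa:=d-1-da>0,$$
so that $\kappa=d-1$ for exact counts. The inequality $f(x)<\tau$ says that the local bin occupancy $kf(x)/\bar s$ is below $T/(2d)$.

### 3.2 Information Content of the Ensemble

**Theorem 1.** We have
$$\frac{I(D;Y)}{n\log k}\longrightarrow \kappa\int\min\{f,\tau\}\,d\mu .$$

For exact counts, $I(D;Y)$ is the entropy of $f_{\mathrm D,\mathrm E}$. Theorem 1 thus also gives the optimal length of a lossless encoding of the estimator.

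### 3.3 The Exposure Threshold

**Theorem 2.** If $\mathrm P(f=\tau)=0$, then
$$\mathbb E\left|\frac{\log\ell(X_1,Y)}{\log k}-\kappa\,\mathbf 1\{f(X_1)<\tau\}\right|\longrightarrow0 .$$

To express this in terms of locating points, partition $\mathbb R^d$ into cubes of side
$$r:=hk^{a-1}=n^{-1/d}k^{-\kappa/d},$$
called *pixels*. They are polynomially smaller than the typical spacing of the sample. The number that meet the support is of order $nk^\kappa$.

**Corollary 3.** Let $\mathrm P(f=\tau)=0$ and $\eta>0$.

1. There is a test $\hat A$ consisting of at most $nk^\eta$ pixels such that $\mathbb P(X_1\notin\hat A,\ f(X_1)<\tau)\to0$. Its false positive rate is $O(k^{-\kappa+\eta})$.
2. Every test with false positive rate $O(k^{-\eta})$ satisfies $\mathbb P(X_1\in\hat A,\ f(X_1)>\tau)\to0$. This includes every list of at most $nk^{\kappa-\eta}$ pixels.
3. Every test with false positive rate $O(k^{-\kappa-\eta})$ has power tending to zero.

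For example, take exact counts and the uniform law on $[0,1]^d$. Once the ensemble has $(2d+\varepsilon)n$ bins in total, a list of $k^{o(1)}$ pixels per sample point captures almost the whole sample. With $(2d-\varepsilon)n$ bins, capturing any fixed fraction takes $k^{d-1-o(1)}$ pixels per point, which on this scale is all of them.

### 3.4 Ensembles without Rotations

**Theorem 4.** If every $R_t$ is replaced by the identity, then for every $\tau\in(0,\infty)$,
$$I(D;Y)=O(n\log\log k).$$
Moreover, for every $\eta>0$, every test with false positive rate $O(k^{-\eta})$ has power tending to zero.

This covers the averaged shifted histogram of Scott (1985) with random shifts. The exposure in Theorem 2 is therefore caused by the rotations.

### 3.5 Comments and Discussions

The constant $2d$ has a heuristic explanation. Moving a point by $\delta h$ changes about $T\delta$ counts by one, so it moves the count vector by about $\sqrt{T\delta}$. A square-root metric on $\mathbb R^d$ has dimension $2d$. At every scale, each point thus behaves like $2d$ unknowns, while each bin supplies one equation. Noise hides the finest scales and leaves this balance unchanged at the others.

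The size $T_n=n^{2\alpha/(2(1+\alpha)+d)}$ used by Hang (2019) for $C^{1,\alpha}$ is $o(k)$ at the corresponding bandwidth. Adding histograms can only help a test, so Corollary 3(2) applies with arbitrarily small $\tau$. At that size, tests with polynomially small false positive rate have vanishing power. Exposure begins when $T$ reaches order $k$, and it starts where the density is lowest.

That a nearly linear number of statistics can disclose records goes back to Dinur and Nissim (2003); see Dwork et al. (2015) for membership tests. The closest geometric result is due to Muthukrishnan and Nikolov (2012). For $n$ public locations with private weights, they show that differentially private halfspace counting has optimal average squared error of order $n^{1-1/d}$. The exponent $1-1/d$ and the contrast with axis-parallel boxes already appear there. In our problem the locations are unknown, and we obtain the critical number of queries with its exact constant. The attacks on forests by Ferry et al. (2024) and Gorgé et al. (2025) are algorithmic, and their success is assessed empirically.

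For pooled data, El Alaoui et al. (2016) and Scarlett and Cevher (2017) obtain exact constants under independent designs. All-or-nothing transitions were found by Gamarnik and Zadik (2017) and Reeves et al. (2019). Our passage from Theorem 1 to Theorem 2 follows the idea of differentiating an information curve, as in Niles-Weed and Zadik (2021), although we differentiate in the number of unknown points. The main new step is the lower bound in Theorem 1. We know of no earlier exact threshold for locating a random sample from geometric range counts.

## 4 Information Analysis

### 4.1 Concavity and Continuity

Keep $h$, $T$ and $\sigma_0$ as in Assumption B. Let $\Psi_g(m)$ be the mutual information between $m$ i.i.d. points with density $g$ and their release $Y^{(m)}$.

**Lemma 5.** Let $g,g'$ be densities supported in a fixed cube.

1. $\Psi_g(m)-\Psi_g(m-1)=I(X_1;Y^{(m)})$, and this is nonincreasing in $m$.
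2. $\Psi_g(1)\le C\log k$ and $|\Psi_g(n)-\Psi_{g'}(n)|\le n(\log2+C\|g-g'\|_1\log k)$.

The first part is the entropy concavity of Kaimanovich and Vershik (1983). The second reduces Theorem 1 to *step densities*, which are constant on the cubes of a fixed grid.

### 4.2 Bounding the Information from Above

Let $\pi(x)$ be the pixel containing $x$.

**Proposition 6.** We have $I(D;Y\mid\pi(X_1),\dots,\pi(X_n))\le Cn$. If $f$ is a step density, then
$$I(D;Y)\le\Big(\kappa\int\min\{f,\tau\}\,d\mu+o(1)\Big)n\log k .$$

### 4.3 Bounding the Information from Below

Here and in Section 5.2, lengths are measured in units of $h$. The law of a transform is then fixed, and $T\to\infty$. We begin with a near-orthogonality estimate.

**Lemma 7.** Let $(\varphi_t,y_t)$ be i.i.d., where $\varphi_t\in L_2(\mathbb R^d)$ is real and $y_t$ has conditional density at most $C_0$ given $\varphi_t$. Put $\zeta_t=\varphi_t(\cdot-y_t)$, $\alpha^2=\mathbb E\|\varphi_1\|_2^2$ and $\beta^2=C_0\sup_\omega\mathbb E|\hat\varphi_1(\omega)|^2$. Then
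$$\mathbb E|\langle G,\zeta_1\rangle|^2\le\beta^2\|G\|_2^2\quad\text{for all }G\in L_2, \tag{2}$$
$$\mathbb E\sup_{|a_t|\le1}\Big\|\sum_ta_t\zeta_t\Big\|_2\le T\beta+2\alpha\sqrt T, \tag{3}$$
$$\mathbb E\sup_{|a_t|\le1}\Big|\sum_{s\ne t}a_sa_t\langle\zeta_s,\zeta_t\rangle\Big|\le4T\beta\,(T\beta+4\alpha\sqrt T). \tag{4}$$

Fix a window $W=[0,L)^d$ with $L>2c_1$. Fix a finite set $\mathcal I\subset\mathbb Z^d$ containing every index whose closed bin can meet $W$. Divide $W$ into cubes $Q$ of side $w$, called *strata*, and write $\operatorname{avg}_Q$ for the average over them. For a fixed small $\eta>0$, we consider scales
$$T^{-1+\eta}\le\delta\le T^{-1/d-\eta}. \tag{5}$$
For $\theta=(\theta_{t,z})_{t\le T,\,z\in\mathcal I}$ define
$$g_t=(T\delta)^{-1/2}\sum_{z\in\mathcal I}\theta_{t,z}\mathbf 1_{A_{t,z}},\qquad g_\theta=\sum_tg_t .$$
Let $\Delta_yg=g(\cdot+y)-g$. Given $u\ne0$ and positive integers $l=(l_2,\dots,l_d)$, put
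$$\mathcal D=\Delta_{\delta u}\Delta_{l_2\delta u}\cdots\Delta_{l_d\delta u},\qquad \Gamma_t=\mathcal Dg_t,\qquad V_\theta=\sum_t\Gamma_t^2 .$$

The next result says that, on most strata, $\mathcal Dg_\theta$ has an approximately Gaussian characteristic function. This holds even if $\theta$ is chosen after seeing the grids.

**Proposition 8.** Fix $L,\eta,u,l$ and $K>0$. There is $C$ such that, for every $w$ and every sequence $\delta$ satisfying (5),
$$\limsup_{T\to\infty}\ \mathbb E\sup_{\|\theta\|_\infty\le K}\operatorname{avg}_Q\Big|\langle e^{i\mathcal Dg_\theta}\rangle_Q-e^{-\langle V_\theta\rangle_Q/2}\Big|\le C\sqrt w .$$

We use it to measure the entropy produced at a single scale. For an integer $\rho\ge3$, a *$\delta$-move* replaces $x\in Q$ by $x+\delta U$, reduced modulo $w\mathbb Z^d$ into $Q$. Here $U$ is uniform on $\{0,1/\rho,\dots,(\rho-1)/\rho\}^d$.

**Proposition 9.** Fix $L,\eta$ and $\varepsilon\in(0,1)$. There is $C$ such that, for every $\rho$, some $w$ has the following property. Place
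$$m_0=\lceil(1+\varepsilon/2)T\bar sw^d/(2d)\rceil$$
independent uniform points in each stratum, and let $\mathcal F$ denote their positions. Apply independent $\delta$-moves, let $N$ be the resulting counts, and put $Z=\lfloor N/\sqrt{T\delta/\rho}\rfloor$. Then, for all large $T$ and all $\delta$ in (5),
$$\operatorname{Ent}(Z\mid\mathcal F)\ge T\Big[(1-\varepsilon)\bar s(L-2c_1)^d\big(\tfrac12\log\rho-\log\log\rho\big)-C\Big].$$

Adding up scales, in the spirit of Hochman and Shmerkin (2012), bounds the information in a window. Write $\Psi_W$ for $\Psi_g$ with $g$ uniform on $W$.

**Proposition 10.** For $m_*=\lceil(1+\varepsilon)T\bar sL^d/(2d)\rceil$,
$$\liminf_{T\to\infty}\frac{\Psi_W(m_*)}{T\log T}\ge(1-\varepsilon)\frac{\kappa}{2d}\,\bar s(L-2c_1)^d .$$

## 5 Proofs

### 5.1 Proofs Related to Sections 4.1 and 4.2

**Proof of Lemma 5.** Let $v(x)=(\mathbf 1_{A_{t,z}}(x))_{t,z}$, so that $Y^{(m)}=\sum_{i\le m}v(X_i)+\sigma_0\xi$. Then $\Psi_g(m)=\operatorname{ent}(Y^{(m)})-\operatorname{ent}(\sigma_0\xi)$ and $\operatorname{ent}(Y^{(m)}\mid X_1)=\operatorname{ent}(Y^{(m-1)})$. This gives the identity. Monotonicity follows from data processing, since $Y^{(m+1)}$ is $Y^{(m)}$ plus an independent term.

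At most $CT/h$ grid hyperplanes meet the fixed cube. Hence $v$ takes at most $(CT/h)^d\le k^C$ values there, and $\Psi_g(1)\le C\log k$.

Couple the two samples so that $\mathbb P(X_i\ne X_i')\le\|g-g'\|_1$. The releases differ by $\sum_i(v(X_i')-v(X_i))$, whose entropy is at most $n(\log2+C\|g-g'\|_1\log k)$. Adding a discrete vector changes differential entropy by at most the entropy of that vector. ∎

**Proof of Proposition 6.** Cover the support by disjoint small cubes of side at most $h$. Let $G$ record either the cube of each point or only the number of points in each cube. Let $v_{t,z}$ be the expected number of points in the cubes cut by $\partial A_{t,z}$. The mean conditional variance of $N_{t,z}$ given $G$ is at most $v_{t,z}$. Subadditivity, the Gaussian maximum entropy bound and Jensen's inequality give
$$I(D;Y\mid G)\le\mathbb E\sum_{t,z}\Big[C+\tfrac12\log\big(1+v_{t,z}/\sigma_0^2\big)\Big]. \tag{6}$$
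The sum has $O(n)$ terms. If the cubes meeting $A_{t,z}$ have side at most $r'$, then $v_{t,z}\le Cnh^{d-1}r'$. For pixels this is $Ck^a$, which proves the first claim.

Now let $f$ be a step density, and let $\mathcal C$ be a cube on which it equals $f_0>0$. Divide $\mathcal C$ into equal cubes, with side of order $r$ if $f_0\le\tau$ and of order $n^{-1/d}$ otherwise. Let $G$ be the vector of their counts. We bound $I(D;Y)\le\operatorname{Ent}(G)+I(D;Y\mid G)$.

If $f_0\le\tau$, each count has mean of order $k^{-\kappa}$. By (1), $\mathcal C$ contributes at most $nf_0\mu(\mathcal C)(\kappa\log k+C)$ to $\operatorname{Ent}(G)$. Bins that avoid $\{f>\tau\}$ contribute $O(n)$ to (6).

If $f_0>\tau$, then $\mathcal C$ contributes $O(n)$ to $\operatorname{Ent}(G)$. On average it meets $(2d\tau\mu(\mathcal C)+o(1))n$ bins. Each has $v_{t,z}\le Ck^{1-1/d}$, and so contributes at most $\frac{\kappa}{2d}\log k+C$ to (6). Summing over $\mathcal C$ proves the second claim. ∎

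### 5.2 Proofs Related to Section 4.3

**Proof of Lemma 7.** By Plancherel's identity,
$$\mathbb E|\langle G,\zeta_1\rangle|^2\le C_0(2\pi)^{-d}\int|\hat G|^2\,\mathbb E|\hat\varphi_1|^2,$$
which gives (2).

Let $\epsilon_t$ be independent random signs. The contraction principle states that $\mathbb E\sup_{x}\sum\epsilon_t|x_t|\le\mathbb E\sup_x\sum\epsilon_tx_t$ over any bounded subset of $\mathbb R^T$ (Boucheron et al., 2013, Section 11.3). Together with symmetrization and (2), it gives, for any bounded set $\mathcal G$ of real functions in $L_2$,
$$\mathbb E\sup_{G\in\mathcal G}\sum_t|\langle G,\zeta_t\rangle|\le T\beta\sup_{G\in\mathcal G}\|G\|_2+2\,\mathbb E\sup_{G\in\mathcal G}\Big\langle G,\sum_t\epsilon_t\zeta_t\Big\rangle. \tag{7}$$
Taking the unit ball for $\mathcal G$ proves (3).

For a uniformly random subset $B$ of the indices, $\sum_{s\ne t}=4\,\mathbb E_B\sum_{s\in B,\,t\notin B}$. Fix $B$ and condition on $(\zeta_s)_{s\in B}$. Apply (7) to the indices outside $B$, with $\mathcal G=\{\sum_{s\in B}a_s\zeta_s:|a_s|\le1\}$. By (3), the first term has mean at most $T\beta(T\beta+2\alpha\sqrt T)$. By (2), the second has mean
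$$2\sum_{s\in B}\mathbb E\Big|\Big\langle\zeta_s,\sum_{t\notin B}\epsilon_t\zeta_t\Big\rangle\Big|\le2T\beta\alpha\sqrt T .$$
This proves (4). ∎

**Proof of Proposition 8.** Constants in this proof do not depend on $w$, and all vectors $\theta$ satisfy $\|\theta\|_\infty\le K$. By (5), $T\delta\ge T^\eta$ and $T\delta^d\to0$.

If $\omega'$ is uniform on the sphere of radius $s$, then
$$\mathbb E\min\{1,|\omega_1'|^{-2}\}\le C/s,\qquad\mathbb E\prod_{j=1}^d\min\{1,|\omega_j'|^{-2}\}\le Cs^{-d-1}. \tag{8}$$
The first bound follows from $\mathbb P(|\omega'_1|\le x)\le Cx/s$. For the second, consider the part of the sphere where a given coordinate is largest in modulus. Its factor is at most $d/s^2$, and the other coordinates have joint density at most $Cs^{1-d}$ there. This is the cube case of the average decay theorem of Brandolini et al. (2003). We apply (8) to $\omega'=R_tS_t^{-1}\omega$, which given $S_t$ is uniform on a sphere of radius comparable to $|\omega|$.

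*Step 1: a product approximation.* We have $|\Gamma_t|\le C(T\delta)^{-1/2}$. Moreover, $\Gamma_t$ vanishes outside the $C\delta$-neighbourhood of $\bigcup_{z\in\mathcal I}\partial A_{t,z}$, which has volume at most $C\delta$.

A fixed point lies within $O(\delta)$ of the hyperplanes of grid $t$ with probability $O(\delta)$. By Chernoff's bound on a $\delta$-net of $W$, with probability tending to one every point of $W$ lies in at most $CT\delta$ of these neighbourhoods. Call this event $\mathcal E$. On it, $V_\theta\le C$ on $W$ for all $\theta$.

Following McLeish (1974), put $M_t=\prod_{s\le t}(1+i\Gamma_s)$ and use $e^{iy}=(1+iy)e^{-y^2/2+O(|y|^3)}$. On $\mathcal E$, uniformly over $W$ and $\theta$,
$$|M_t|\le C,\qquad e^{i\mathcal Dg_\theta}=M_Te^{-V_\theta/2}+o(1). \tag{9}$$

*Step 2: stability in $\theta$.* Fix $z\in\mathcal I$. The function $\mathcal D\mathbf 1_{A_{t,z}}$ is the translate of $\varphi_t=\mathcal D\mathbf 1_{(R_tS_t)^{-1}[0,1)^d}$ by $y_t=H_t^{-1}(z)$. Given $(R_t,S_t)$, the point $y_t$ has bounded density. We have $\|\varphi_t\|_2^2\le C\delta$. By (8) and $2d\ge d+1$,
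$$\mathbb E|\hat\varphi_t(\omega)|^2\le C\min\{1,\delta|\omega|\}^{2d}\,|\omega|^{-d-1}\le C\delta^{d+1}. \tag{10}$$
The right side of (4) is therefore at most $CT\delta\,(T\delta^d+\sqrt{T\delta^d})=o(T\delta)$. Expanding the square for each of the finitely many $z$, we obtain, simultaneously for all $\theta,\theta'$,
$$\|\mathcal Dg_\theta-\mathcal Dg_{\theta'}\|_2^2\le C|\theta-\theta'|^2/T+e_T,\qquad\mathbb Ee_T\to0 . \tag{11}$$
The size and support bounds of Step 1 also give
$$\|V_\theta-V_{\theta'}\|_1\le\frac CT\sum_{t,z}|\theta_{t,z}-\theta'_{t,z}|\le C|\theta-\theta'|/\sqrt T. \tag{12}$$

*Step 3: $V_\theta$ is nearly constant on strata.* Let $\bar l=1+l_2+\dots+l_d$. The value $\Gamma_t(x)$ is determined by the indices $\lfloor H_t(x)+j\delta R_tS_tu\rfloor$, $0\le j\le\bar l$.

In coordinate $i$, the interval $[0,1)$ of fractional parts of $H_t(x)$ splits into $\bar l$ intervals of length $\delta|(R_tS_tu)_i|$ and one long interval, according to when and whether the index changes. Within each bin, $\Gamma_t$ is constant on every product of these intervals, and it vanishes on the product of the long ones. Hence $V_\theta$ is a sum of boundedly many expressions
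$$(T\delta)^{-1}\sum_ta_t\,\varphi_t(\cdot-H_t^{-1}(z)),\qquad |a_t|\le C,\qquad\varphi_t(x)=\mathbf 1_{B_t}(R_tS_tx).$$
Here $B_t\subset[0,1]^d$ is an axis-parallel box that depends only on $(R_t,S_t)$ and has a side of length at most $C\delta$.

Using that side and one other, (8) gives $\mathbb E|\hat\varphi_t(\omega)|^2\le C\delta^2/|\omega|$. Since $|e^{i\omega\cdot y}-1|^2\le2|\omega||y|$, the functions $\Delta_y\varphi_t$ satisfy Lemma 7 with $\alpha^2\le C\delta$ and $\beta^2\le C\delta^2|y|$. By (3),
$$\mathbb E\sup_\theta\|\Delta_yV_\theta\|_2\le C\sqrt{|y|}+C(T\delta)^{-1/2}.$$
Two points of a stratum differ by some $y\in[-w,w]^d$. Averaging over these $y$ yields
$$\mathbb E\sup_\theta\operatorname{avg}_Q\big\langle|V_\theta-\langle V_\theta\rangle_Q|\big\rangle_Q\le C\sqrt w+o(1). \tag{13}$$

*Step 4: every $\theta$ is close to one with $\langle M_T\rangle_Q\approx1$.* Fix $\gamma\in(0,1)$ and a deterministic $\theta^\circ$. We construct $\theta'$ one histogram at a time, writing $M'_t$ for its products. Call step $t$ *bad* if, with $\Gamma_t$ computed from $\theta^\circ$,
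$$\max_Q|\langle M'_{t-1}\Gamma_t\rangle_Q|>\frac\gamma T\sup_W|M'_{t-1}| .$$
Set $\theta'_{t,\cdot}=0$ at bad steps and $\theta'_{t,\cdot}=\theta^\circ_{t,\cdot}$ otherwise. Telescoping the product shows that, on $\mathcal E$,
$$\max_Q|\langle M'_T\rangle_Q-1|\le C\gamma. \tag{14}$$

The function $M'_{t-1}$ depends only on $H_1,\dots,H_{t-1}$. Given these, (2), (10) and Chebyshev's inequality bound the probability that step $t$ is bad by
$$q=Cw^{-2d}\gamma^{-2}T\delta^d\to0 .$$
So more than $\gamma^2T$ steps are bad with probability at most $2^Tq^{\gamma^2T}$.

The cube of all $\theta$ has a $\gamma$-net in the maximum norm with at most $(C/\gamma)^{T|\mathcal I|}$ points. Since $q\to0$, with probability tending to one no net point has more than $\gamma^2T$ bad steps. On this event and $\mathcal E$, every $\theta$ admits a $\theta'$ that satisfies (14) and $|\theta-\theta'|\le C\gamma\sqrt T$.

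*Step 5: conclusion.* By (9) and (14),
$$\Big|\langle e^{i\mathcal Dg_{\theta'}}\rangle_Q-e^{-\langle V_{\theta'}\rangle_Q/2}\Big|\le C\gamma+C\big\langle|V_{\theta'}-\langle V_{\theta'}\rangle_Q|\big\rangle_Q+o(1).$$
By (11) and (12), replacing $\theta'$ by $\theta$ changes the average of the left side over $Q$ by at most $C(\gamma+\sqrt{e_T})$. The left side never exceeds $2$, so the exceptional events contribute $o(1)$. By (13), the limit superior in the statement is at most $C(\sqrt w+\gamma)$. Let $\gamma\to0$. ∎

**Proof of Proposition 9.** It suffices to treat an arbitrary sequence $\delta$ satisfying (5). The constants $c,C$ do not depend on $\rho$, $w$, or the integer $B$ introduced below. The terms $O(\cdot)$ and $o(\cdot)$ may depend on them, but are uniform in $\theta$.

*Step 1: a collision bound.* Fix the transforms. Let $\tilde N,\tilde Z$ arise from the same initial points by independent moves. By Jensen's inequality, the conditional entropy is at least $-\log\mathbb P(Z=\tilde Z)$.

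Let the $\theta_{t,z}$ be independent with the triangular density on $[-\sqrt\rho,\sqrt\rho]$. This density is at most $\rho^{-1/2}$. Its characteristic function is nonnegative, and is at least $\frac12$ on $[-\rho^{-1/2},\rho^{-1/2}]$. Since $Z=\tilde Z$ implies $\|N-\tilde N\|_\infty\le\sqrt{T\delta/\rho}$,
$$\mathbb P(Z=\tilde Z)\le2^{T|\mathcal I|}\,\mathbb E\,e^{i\theta\cdot(N-\tilde N)/\sqrt{T\delta}}=2^{T|\mathcal I|}\,\mathbb E_\theta\prod_QF_Q(\theta)^{m_0}. \tag{15}$$
Here $F_Q(\theta)=\mathbb Ee^{i(g_\theta(X')-g_\theta(X''))}\ge0$, where $X',X''$ are two independent moves of one uniform point of $Q$.

Let $u=U'-U''$. The point $X''$ is uniform on $Q$ and independent of $u$, and $X'=X''+\delta u$ except with probability $O(\delta)$. Therefore
$$F_Q(\theta)\le\mathbb E_u\big|\langle e^{i\Delta_{\delta u}g_\theta}\rangle_Q\big|+o(1). \tag{16}$$
The vector $u$ takes finitely many values in $\rho^{-1}\mathbb Z^d\cap[-1,1]^d$, each with probability at most $\rho^{-d}$.

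*Step 2: a lower bound on the variance.* Let $E_{t,z}$ be the face between $A_{t,z}$ and $A_{t,z+e_1}$. For faces meeting $W$, put $J_{t,z}=\theta_{t,z+e_1}-\theta_{t,z}$. Let $\nu_{t,z}$ be the uniform probability measure on $E_{t,z}$. Averaging over $b_t$ gives
$$\mathbb E\Big[\sum_z\nu_{t,z}\Bigm|R_t,S_t\Big]=\det(S_t)\,\mu. \tag{17}$$
Define
$$n_Q=\sum_{t,z}\nu_{t,z}(Q),\qquad\Lambda_Q=\frac1{n_Q}\sum_{t,z}\nu_{t,z}(Q)\log(1+J_{t,z}^2),$$
so that $1\le e^{\Lambda_Q}\le5\rho$. By (17) and the law of large numbers, $n_Q/T\to\bar sw^d$ in probability. The logarithm of the modulus of a coordinate on the sphere is integrable. Hence, with probability tending to one, for all $Q$ and all values $u\ne0$,
$$n_Q\le2dm_0,\qquad\frac1{n_Q}\sum_{t,z}\nu_{t,z}(Q)\log\frac{|(R_tS_tu)_1|}{|u|}\ge-C. \tag{18}$$

Fix $u\neq0$ and $l$. Suppose that the segment $[x,x+\delta u]$ crosses $E_{t,z}$, and that $[x,x+\bar l\delta u]$ meets no other face of grid $t$. Then $g_t(x+j\delta u)$ is the same for all $1\le j\le\bar l$. The coefficients of $\mathcal D$ sum to zero, and that of $g_t(x)$ is $\pm1$. Thus $\Gamma_t(x)^2=J_{t,z}^2/(T\delta)$.

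The points $x$ whose first segment crosses a given part $E\subset E_{t,z}$ fill a volume $\delta|(R_tS_tu)_1|\,\nu_{t,z}(E)/\det S_t$. Discard the crossing points within $O(\delta)$ of $\partial Q$ or of another face of the same grid. By (17), their expected total $\nu$-mass is $O(T\delta)$. It follows that
$$\langle V_\theta\rangle_Q\ge\frac c{Tw^d}\sum_{t,z}\nu_{t,z}(Q)\,|(R_tS_tu)_1|\,J_{t,z}^2-o_{\mathbb P}(1).$$
Write $J^2=(1+J^2)-1$, and apply the weighted arithmetic–geometric mean inequality and (18). With probability tending to one,
$$\langle V_\theta\rangle_Q\ge c|u|e^{\Lambda_Q}-C\qquad\text{for all }\theta\text{ and }Q. \tag{19}$$

*Step 3: from $\mathcal D$ to one difference.* We use van der Corput's argument. Let $B\ge2$ be an integer, and let $\psi$ be a function of modulus one. Replacing $\psi$ by $B^{-1}\sum_{j=1}^B\psi(\cdot+j\delta u)$ changes $\langle\psi\rangle_Q$ by $O(\delta)$. By Cauchy–Schwarz,
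$$|\langle\psi\rangle_Q|^2\le B^{-1}+\max_{1\le j<B}\big|\langle\psi(\cdot+j\delta u)\bar\psi\rangle_Q\big|+O(\delta).$$
Iterating $d-1$ times, with $\lambda=2^{1-d}$ and $l$ ranging over $\{1,\dots,B-1\}^{d-1}$, we get
$$\big|\langle e^{i\Delta_{\delta u}g_\theta}\rangle_Q\big|\le\Big(C/B+\max_l\big|\langle e^{i\mathcal Dg_\theta}\rangle_Q\big|+o(1)\Big)^{\lambda}.$$
Let $e_{Q,u,l}(\theta)$ be the absolute difference in Proposition 8, with $K=\sqrt\rho$. Combining the last display with (16) and (19), and bounding the term $u=0$ trivially, gives
$$F_Q(\theta)\le C\rho^{-d}\sum_{j\in\mathbb Z^d}\exp\big(-c|j|e^{\Lambda_Q}/\rho\big)+r_Q,\qquad r_Q=\Big(\frac CB+\sum_{u\ne0,\,l}e_{Q,u,l}+o(1)\Big)^{\lambda}.$$
The first term is at most $C(\rho^{-1}+e^{-\Lambda_Q})^d\le Ce^{-d\Lambda_Q}$.

Choose $B$ large and then $w$ small. By Proposition 8 and the inequalities of Markov and Jensen, $\sup_\theta\operatorname{avg}_Qr_Q\le\rho^{-d}$ with probability at least $1-\varepsilon-o(1)$. We work on the intersection of this event with the previous ones, where
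$$F_Q\le e^{-d\Lambda_Q}\big(C+(5\rho)^dr_Q\big).$$
There are at most $CT$ points in total. The arithmetic–geometric mean inequality over $Q$, together with $dm_0\ge n_Q/2$, now gives
$$\prod_QF_Q^{m_0}\le e^{CT}\exp\Big(-\frac12\sum_Qn_Q\Lambda_Q\Big)\le e^{CT}\prod_{E_{t,z}\subset W}(1+J_{t,z}^2)^{-1/2}.$$

*Step 4: integration over $\theta$.* Integrate out the variables $\theta_{t,z+e_1}$ in decreasing order of $z_1$. At its turn, each occurs in only one remaining factor, whose conditional mean is at most
$$\rho^{-1/2}\int_{-2\sqrt\rho}^{2\sqrt\rho}(1+y^2)^{-1/2}dy\le C\rho^{-1/2}\log\rho .$$
Every bin meeting $(c_1,L-c_1)^d$ has its closure in $W$. So the number of factors is at most $CT$ and at least
$$\sum_t\det(S_t)(L-2c_1)^d=T\big(\bar s+o_{\mathbb P}(1)\big)(L-2c_1)^d .$$
Insert these bounds into (15) and take logarithms. Averaging over the transforms finishes the proof, since the entropy is nonnegative outside the good event. ∎

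**Proof of Proposition 10.** Fix $\eta<\kappa/(2d)$ and $\rho$, and take $w$ from Proposition 9. With probability tending to one, $m_*$ uniform points put at least $m_0$ points in each stratum. Condition on the stratum of every point, and on the positions of all but the first $m_0$ points in each stratum. Conditioning on a function of the sample cannot increase its mutual information with the release. It therefore suffices to treat exactly $m_0$ uniform points per stratum.

Let $\delta_j=T^{-1/d-\eta}\rho^{1-j}$, and let $j_*$ be maximal with $\delta_{j_*+1}\ge T^{a-1+\eta}$. Then
$$j_*\log\rho=(\kappa/d-2\eta+o(1))\log T .$$
Generate the points by starting from uniform ones and applying independent $\delta_j$-moves for $j=1,\dots,j_*$. After each round, the points are still independent and uniform in their strata.

Let $\mathcal F_j$ be the history up to round $j$, and $N^j$ the counts after that round. Put $\sigma_j=\sqrt{T\delta_{j+1}}$ and $Z^j=\lfloor N^j/\sigma_j\rfloor$. Let $Y$ be the release of the final points. Their mutual information with $Y$ equals $I(\mathcal F_{j_*};Y)$, and the chain rule gives
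$$I(\mathcal F_{j_*};Y)\ge\sum_{j}I(Z^j;Y\mid\mathcal F_{j-1})\ge\sum_{j}\big[\operatorname{Ent}(Z^j\mid\mathcal F_{j-1})-\operatorname{Ent}(Z^j\mid Y)\big]. \tag{20}$$

The moves after round $j$ add less than $\delta_{j+1}$ to each coordinate. The net reduction modulo $w$ occurs with probability at most $\delta_{j+1}/w$ and has size $w$. So the mean distance between a point after round $j$ and its final position is at most $2d\delta_{j+1}$.

A random grid separates $x$ and $y$ with probability at most $C|x-y|$. By independence of the points, the variance of $Y_{t,z}-N^j_{t,z}$ given the transforms thus has mean at most
$$CT\delta_{j+1}+C\sigma_0^2\le C\sigma_j^2,$$
with $C$ independent of $\rho$ and $w$. Consequently, $Z^j_{t,z}$ differs from an integer function of $Y$ and the transforms by a variable of mean modulus at most $C$. By (1), $\operatorname{Ent}(Z^j\mid Y)\le CT$.

Proposition 9 and (20) now show that the limit inferior in the statement is at least
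$$\frac{\kappa/d-2\eta}{\log\rho}\Big[(1-\varepsilon)\bar s(L-2c_1)^d\big(\tfrac12\log\rho-\log\log\rho\big)-C\Big].$$
Let $\rho\to\infty$ and then $\eta\to0$. ∎

### 5.3 Proofs Related to Section 3

**Proof of Theorem 1.** By Lemma 5(2), we may assume that $f$ is a step density. Proposition 6 gives the upper bound.

For the lower bound, consider each cube $\mathcal C$ on which $f=f_0>0$. Place in it
$$(1+o(1))\,\mu(\mathcal C)\,\big((L+c_1)h\big)^{-d}$$
windows of side $Lh$, so that any two windows are at distance at least $c_1h$. No bin meets two windows.

Condition on which points lie in which window, and on the positions of all other points. The mutual information then splits into a sum over windows. The law of a grid is translation invariant, so a window with $m$ points contributes $\Psi_W(m)$. By Lemma 5(1),
$$\Psi_W(m)\ge\min\{1,m/m_*\}\,\Psi_W(m_*).$$
For a window in $\mathcal C$ we have $m/k\to f_0L^d$ in probability. Also $m_*/k\to(1+\varepsilon)\tau L^d$ and $\log T\sim\log k$. Proposition 10 yields
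$$\liminf\frac{I(D;Y)}{n\log k}\ge(1-\varepsilon)\,\kappa\Big(\frac{L-2c_1}{L+c_1}\Big)^d\int\min\Big\{\frac f{1+\varepsilon},\tau\Big\}\,d\mu .$$
Let $L\to\infty$ and $\varepsilon\to0$. ∎

**Proof of Theorem 2.** Write $\ell=\ell(X_1,Y)$ and $\Xi=\log\ell/(\kappa\log k)$.

*Step 1: $\Xi$ asymptotically lies in $[0,1]$.* Under the law in its numerator, any likelihood ratio is at most $e^{-s}$ with probability at most $e^{-s}$. So the negative part of its logarithm has mean at most $1$. In particular, $\mathbb E\,\Xi_-\to0$.

Let $\bar\ell=p(Y\mid\pi(X_1))/p(Y)$. By independence of the $X_i$ and Proposition 6,
$$\mathbb E\log(\ell/\bar\ell)=I(X_1;Y\mid\pi(X_1))\le\tfrac1n\,I\big(D;Y\mid\pi(X_1),\dots,\pi(X_n)\big)\le C .$$
Since $\ell/\bar\ell$ is itself a likelihood ratio,
$$\mathbb E|\log\ell-\log\bar\ell|\le C. \tag{21}$$
Let $N(\pi)$ be the number of sample points in the pixel $\pi$. By exchangeability, $\bar\ell=\mathbb E[N(\pi)\mid Y]/(n\mathrm P(\pi))$ at $\pi=\pi(X_1)$. Summing over pixels of positive probability,
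$$\mathbb E\bar\ell=\sum_\pi\frac{\mathbb E\big(\mathbb E[N(\pi)\mid Y]^2\big)}{n^2\mathrm P(\pi)}\le\sum_\pi\Big(\mathrm P(\pi)+\frac1n\Big)\le Ck^\kappa .$$
With (21), this gives $\mathbb E(\Xi-1)_+\to0$.

*Step 2: the mean of $\Xi$.* For $s>0$, Theorem 1 with sample size $\lfloor sn\rfloor$ gives
$$\frac{\Psi_f(\lfloor sn\rfloor)}{\kappa n\log k}\to\int\min\{sf,\tau\}\,d\mu .$$
Because $\mathrm P(f=\tau)=0$, the limit has derivative $\mathrm P(f<\tau)$ at $s=1$. By Lemma 5(1), $I(X_1;Y)$ lies between the right and left difference quotients of $\Psi_f$ at $n$. Hence
$$\mathbb E\,\Xi=\frac{I(X_1;Y)}{\kappa\log k}\to\mathrm P(f<\tau). \tag{22}$$

*Step 3: the dense region.* Let $A=\{f>\tau\}$, and suppose that $p_A=\mathrm P(A)>0$. Since $p(Y\mid X_1\in A)\le p(Y)/p_A$,
$$\mathbb E[\mathbf 1_A(X_1)\log\ell]\le p_A\,I(X_1;Y\mid X_1\in A)+p_A\log(1/p_A).$$
Reveal which of $X_2,\dots,X_n$ lie outside $A$, and their positions. This is independent of $X_1$, so it can only increase the information on the right. What remains is a sample from $g=f\mathbf 1_A/p_A$ of size $1+\mathrm{Bin}(n-1,p_A)$.

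Fix $s<1$ with $\mathrm P(f=\tau/s)=0$, and put $m=\lfloor sp_An\rfloor$. The remaining sample has at least $m$ points with probability tending to one. By Lemma 5, and by (22) applied to $g$ with sample size $m$,
$$\frac{I(X_1;Y\mid X_1\in A)}{\kappa\log k}\le\frac{\Psi_g(m)-\Psi_g(m-1)}{\kappa\log k}+o(1)\longrightarrow\frac{\mathrm P(\tau<f<\tau/s)}{p_A}.$$
Letting $s\uparrow1$ and using $\mathbb E\,\Xi_-\to0$, we obtain $\mathbb E[|\Xi|\mathbf 1_A(X_1)]\to0$. This is trivially true if $p_A=0$.

Now (22) gives $\mathbb E[(\Xi-1)\mathbf 1_{A^c}(X_1)]\to0$. Since $\mathbb E(\Xi-1)_+\to0$, we conclude that $\mathbb E[|\Xi-1|\mathbf 1_{A^c}(X_1)]\to0$. ∎

**Proof of Corollary 3.** For (1), take the pixels with $\mathbb E[N(\pi)\mid Y]\ge k^{-\eta}$. These conditional means sum to $n$, so there are at most $nk^\eta$ such pixels. Each has probability at most $C/(nk^\kappa)$.

The pixel of $X_1$ is selected when $n\mathrm P(\pi(X_1))\bar\ell\ge k^{-\eta}$. Only $O(nk^\kappa)$ pixels meet the support, so $n\mathrm P(\pi(X_1))\ge k^{-\kappa-\eta/2}$ with probability tending to one. By Theorem 2 and (21), $\bar\ell\ge k^{\kappa-\eta/2}$ on $\{f(X_1)<\tau\}$, outside an event of vanishing probability. This proves (1).

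For any test and any $s>0$, a change of measure gives
$$\mathbb P(X_1\in\hat A,\ \ell\le s)\le s\,\mathbb E\,\mathrm P(\hat A). \tag{23}$$
Parts (2) and (3) follow from Theorem 2 with $s=k^{\eta/2}$ and $s=k^{\kappa+\eta/2}$, respectively. ∎

**Proof of Theorem 4.** Measure lengths in units of $h$, so that a set of volume $x$ has mean count at most $Ckx$. Let $q=\lceil\log_2k\rceil$, and let $v$ be the power of two in $[q^d/k,2q^d/k)$.

Let $G$ consist of the counts of all dyadic boxes with volume $v$ and sides at most $1$. These boxes have at most $(q+1)^d$ shapes, so at most $Cq^dh^{-d}/v\le Cn$ of them meet the support. Each has mean count at most $Cq^d$. By (1), $\operatorname{Ent}(G)\le Cn\log q$.

Each side of a bin is a disjoint union of at most $Cq$ dyadic intervals of length at most $1$, and a remainder of length at most $2/k$. The bin is therefore a disjoint union of at most $Cq^d$ dyadic boxes and a remainder of volume at most $C/k$.

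The counts of the boxes with volume at least $v$ are determined by $G$. The rest of the bin has mean count at most $Cq^{2d}$, so its count has entropy at most $C\log q$. There are $O(n)$ bins, and hence $I(D;Y)\le\operatorname{Ent}(N)\le Cn\log q$.

Lemma 5 does not use the rotations, and it gives $\mathbb E\log\ell\le I(D;Y)/n$. Thus $\mathbb E|\log\ell|=O(\log\log k)$, and (23) with $s=k^{\eta/2}$ completes the proof. ∎

## 6 Conclusion

A histogram transform ensemble exposes the sample points whose bins hold fewer than $T/(2d)$ observations on average. The transition is sharp and local, is caused by the rotations, and does not move under noise of variance $k^a$ with $a<1-1/d$.

The results are asymptotic and concern exponents of $k$. The optimal test uses $\mathrm P$, and we do not claim that it is efficiently computable. In the dense region, tests with a constant false positive rate may still have some advantage, so no differential privacy guarantee is implied. In the exposed region, we leave open whether the list of $nk^{o(1)}$ pixels can be reduced to one approximate location per sample point at the same threshold.
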